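# Online inverse reinforcement learning from a finite window: the damping ratio sets the limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a finite stretch of one demonstration specifies an agent's controller away from the observed trajectory. The dynamics are analytic and control-affine with $n\ge2$ states, and the value function lies in a bounded analytic class. The closed loop is exponentially stable, its poles satisfy a generic nonresonance condition, and all of its modes are excited. If $\zeta$ is the smallest closed-loop damping ratio, the governing exponent is
$$q=n+\frac{(n-1)\pi}{2\arcsin\zeta}.$$
Any $M$ distinct exact state-action pairs from a fixed window leave a worst-case controller error $\exp(-\Theta(M^{1/q}))$. A continuous record of precision $\varepsilon$ leaves $\exp(-\Theta(\log^{1/q}(1/\varepsilon)))$, and for such records the sharp dependence on the window length is also obtained. The lower bounds hold for the reward as well. The upper bounds extend to the reward when the input vector fields are bracket generating.

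## I. Introduction

Inverse reinforcement learning (IRL) infers the reward, or cost, of an agent from its behavior [1]. In the online setting, the learner has only the part of one trajectory that has been observed so far. This paper quantifies how much that part reveals.

The online methods in [2], [3] obtain additional data by querying the demonstrator's feedback law at off-trajectory states. Self, Mahmud, Hareland and Kamalapurkar [4] remove this requirement by fitting a controller to a history stack and querying the fit. They prove ultimate bounds in terms of a rank constant and the approximation error of the features. Richer features change both quantities, so their analysis leaves open how small the error can be made.

Later work treats nonunique quadratic costs [5], consistency from many noisy demonstrations [6], and parametric minimax rates [7]. In system identification, [8] shows that if one experiment can identify the coefficients of a finite analytic dictionary, then almost every experiment does, and [9] gives stability bounds from sets of solutions. These results do not give a rate for a nonparametric class observed along one arc.

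The closest quantitative results are due to Coman and Poletsky [10] and Kadyrov and Lawrence [11]. For polynomials of degree $d$ that are bounded by one on a compact piece of an exponential curve in $\mathbb C^n$ with real Diophantine exponents, they find extremal growth $\exp(\Theta(d^n\log d))$. This suggests the exponent $n$, up to a logarithm.

The main contribution of this paper is to show that, for bounded analytic classes, the exponent is instead $q\ge 2n-1$. Already for two states, $q$ tends to infinity as the damping vanishes. Under Assumptions 1 and 2 below, controller accuracy $\delta$ requires $\Theta(\log^q(1/\delta))$ exact pairs from a fixed window, whereas $O(\log^n(1/\delta))$ queries to the demonstrator suffice. For single-input plants in chain form, including the error dynamics simulated in [4], the lower bound is realized by two optimal agents with identical time-stamped history stacks.

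The central idea is to hide a low-degree change in the value function behind a sparse series of high-degree terms in the least damped modes. The ingredients are classical: exponential series built from residues of a canonical product [12], [13], the related moment method of control theory [14], and the definition of a cost from a prescribed value function [15]. The new steps are a choice of exponents for which the small divisors cancel and a matching continuation argument.

Sections II and III give the notation and the problem. Section IV proves the upper bounds and Section V the lower bounds. Section VI evaluates them on the example of [4], and Section VII concludes.

## II. Notation

The supremum of $|\phi|$ on a set $S$ is $\|\phi\|_S$. For an integer vector $\alpha$, write $|\alpha|=\sum_j|\alpha_j|$, $\lambda\cdot\alpha=\sum_j\lambda_j\alpha_j$ and $z^\alpha=\prod_j z_j^{\alpha_j}$. The standard basis vectors are $e_j$. For holomorphic $\phi$, let $\phi^\sharp(x)=\overline{\phi(\bar x)}$.

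The positive constants $c$ and $C$ may change between occurrences. They depend on the fixed data of Section III. They never depend on the precision, the sample times, $M$, or the degree parameter $d$. They depend on the window length $T$ only where $T$ is said to be fixed.

## III. Problem Formulation

The agent has dynamics and cost
$$\dot x=f(x)+g(x)u,\qquad \int_0^\infty \big(Q^*(x)+u^TRu\big)\,dt,$$
where $x\in\mathbb R^n$, $n\ge2$, and $u\in\mathbb R^m$. The functions $f$ and $g$ are real analytic, with $f(0)=0$ and $g\not\equiv0$. The learner knows $f$, $g$ and $R\succ0$. The lower bounds therefore also apply when these are uncertain.

For a function $V$, the Hamilton-Jacobi-Bellman equation and its controller read
$$Q=-\nabla V^Tf+\tfrac14\nabla V^TgR^{-1}g^T\nabla V,\qquad u=-\tfrac12R^{-1}g^T\nabla V.\tag{1}$$

**Assumption 1.** The triple $(V^*,Q^*,u^*)$ satisfies (1), where $V^*$ is real analytic, positive definite and proper, and $Q^*(x)\ge c\min(1,|x|^2)$.

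Let $a=f+gu^*$, so that $\nabla V^{*T}a\le-Q^*$. The quadratic terms of this inequality form a strict Lyapunov inequality. Hence $\nabla^2V^*(0)\succ0$, the Jacobian $a'(0)$ is Hurwitz, and every closed-loop trajectory converges to zero. Denote the eigenvalues of $a'(0)$ by $-\lambda_1,\dots,-\lambda_n$, and set
$$\zeta=\min_j\frac{\operatorname{Re}\lambda_j}{|\lambda_j|},\qquad \gamma=\frac{\pi}{2\arcsin\zeta},\qquad q=n+(n-1)\gamma .$$
Also let $\mu=\min_j\operatorname{Re}\lambda_j$ and $\Lambda=\max_j|\lambda_j|$. The demonstration is the solution $x(t)$ of $\dot x=a(x)$, $x(0)=x_0$, together with $u(t)=u^*(x(t))$.

If the $\lambda_j$ are rationally independent, Poincaré's linearization theorem [16] gives holomorphic coordinates $\Psi$ near zero, with $\Psi(0)=0$, such that along closed-loop trajectories
$$\Psi_j(x(t))=e^{-\lambda_jt}\Psi_j(x(0)).$$
This identity extends $\Psi$ to a real analytic map $\mathbb R^n\to\mathbb C^n$.

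**Assumption 2.** $|\lambda\cdot k|\ge e^{-C|k|}$ for all $k\in\mathbb Z^n\setminus\{0\}$, and $\Psi_j(x_0)\ne0$ for all $j$.

The first condition holds for almost every spectrum, by the Borel-Cantelli lemma, and for every nonreal spectrum when $n=2$. The second holds for almost every $x_0$.

Let $X\subset\mathbb R^n$ be a closed ball centered at zero that contains the demonstration in its interior. Let $U=\{x\in\mathbb C^n:\operatorname{dist}(x,X)<\rho\}$, with $\rho$ chosen so that $f,g,V^*,\Psi$ are holomorphic near $\overline U$. For a linear-quadratic agent, every $\rho>0$ is allowed.

The competing agents are indexed by the set $\mathcal F$ of holomorphic functions $h$ on $U$ that are real at real points and satisfy
$$h(0)=0,\qquad\nabla h(0)=0,\qquad\|h\|_U\le\eta.$$
Fix a smooth cutoff $\chi$ that equals one on $X$ and has compact support in $U\cap\mathbb R^n$. Set $V_h=V^*+\chi h$, define $Q_h$ and $u_h$ by (1), and let $a_h=f+gu_h$. The constant $\eta>0$ is fixed small enough that $V_h\ge V^*/2$ and $Q_h\ge Q^*/2$.

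Along any trajectory,
$$Q_h+u^TRu=-\dot V_h+(u-u_h)^TR(u-u_h),$$
and finite cost forces $\liminf_{t\to\infty}|x(t)|=0$. Hence $u_h$ is optimal for $Q_h$. The Lyapunov function $V_h$ also shows that trajectories of $a_h$ starting in $X$ decay exponentially, uniformly in $h$. The trajectory starting at $x_0$ is denoted by $x_h(t)$. On $X$,
$$u_h-u^*=-\tfrac12R^{-1}g^T\nabla h,\qquad Q_h-Q^*=-\nabla h^Ta_{h/2}.\tag{2}$$

For $T\ge1$, define the *ambiguity* $\omega_u(\varepsilon,T)$ as the supremum of $\|u_h-u^*\|_X$ over all $h\in\mathcal F$ with
$$|x_h(t)-x(t)|+|u_h(x_h(t))-u(t)|\le\varepsilon,\qquad 0\le t\le T.\tag{3}$$
Define $\omega_Q$ in the same way using $\|Q_h-Q^*\|_X$. Two agents satisfying (3) can produce the same measurements at precision $\varepsilon$, so every estimator has worst-case error at least half the ambiguity. The results are stated in terms of
$$D(L,T)=\min\big\{L^{1/n},\,(LT^\gamma)^{1/q}\big\}.$$

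The two-constants theorem [17] is used in the following form. Let $\Omega\subset\mathbb C^k$ be a bounded domain, $E\subset\Omega$ a real or complex ball, and $\mathcal K\subset\Omega$ compact. Then there is $\theta\in(0,1]$ such that every bounded holomorphic $\phi$ on $\Omega$ satisfies
$$\|\phi\|_{\mathcal K}\le\|\phi\|_E^{\theta}\,\|\phi\|_\Omega^{1-\theta}.\tag{4}$$

The inputs are called *bracket generating* if the columns of $g$ and their iterated Lie brackets span $\mathbb R^n$ at some point of $X$. This includes fully actuated plants. Some condition is needed for reward recovery, since any $h$ with $g^T\nabla h=0$ leaves the controller unchanged on $X$.

**Lemma 1.** *For $h\in\mathcal F$, $\|u_h-u^*\|_X\le C\|Q_h-Q^*\|_X^{c}$. If the inputs are bracket generating, then also $\|Q_h-Q^*\|_X\le C\|u_h-u^*\|_X^{c}$.*

*Proof.* Let $\delta=\|Q_h-Q^*\|_X$. Trajectories of $a_{h/2}$ that start in a small ball $E$ about zero stay in $X$. Integrating (2) along them gives
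$$\|h\|_E\le\int_0^\infty\min(\delta,Ce^{-ct})\,dt\le C\sqrt\delta .$$
By (4) and Cauchy's estimate, $\|\nabla h\|_X\le C\delta^c$, which proves the first claim.

Now let $\delta=\|u_h-u^*\|_X$. By (2) and (4), the derivative of $h$ along each column of $g$ is $O(\delta^c)$ on a complex neighborhood of $X$. By Cauchy's estimate, so is its derivative along any fixed iterated bracket, on a smaller neighborhood. Thus $|\nabla h|\le C\delta^c$ on a ball where finitely many of these fields span. By (4), a bound of the same form holds on $X$, and (2) gives the second claim. ∎

## IV. Upper Bounds for Controller Estimation

### A. Estimator Formulation

As in [4], the learner fits a controller $\hat u$ to the record and then evaluates it off the trajectory. Here the fit is only required to be holomorphic on $U$ with $\|\hat u\|_U\le B$, for a fixed $B$ on which the constants may depend. Such fits are uniformly Lipschitz near $X$, so measurement errors of size $\varepsilon$ change their residuals by $O(\varepsilon)$.

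### B. Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\hat u$ be as above.*

*(a) If $L,T\ge1$ and $|\hat u(x(t))-u(t)|\le e^{-L}$ on $[0,T]$, then $\|\hat u-u^*\|_X\le Ce^{-cD(L,T)}$.*

*(b) If $T$ is fixed and $\hat u(x(t_i))=u(t_i)$ at $M$ distinct times in $[0,T]$, then $\|\hat u-u^*\|_X\le Ce^{-cM^{1/q}}$.*

*Proof.* Let $\phi$ be a component of $\hat u-u^*$, divided by a constant so that $\|\phi\|_U\le1$. Rescale $\Psi$ so that its local inverse maps the unit polydisc into $U$. Then $F=\phi\circ\Psi^{-1}=\sum_\alpha c_\alpha z^\alpha$ has $|c_\alpha|\le1$.

Choose $t_0\ge1$ such that $x(t_0)$ lies in this chart and $b=\Psi(x(t_0))$ satisfies $0<|b_j|\le1/2$. The function
$$G(t)=\sum_\alpha c_\alpha b^\alpha e^{-(\lambda\cdot\alpha)t}$$
equals $\phi(x(t_0+t))$ for $t\ge0$. It is holomorphic and bounded by one in the sector $|\arg t|<\arcsin\zeta$, where $\operatorname{Re}(\lambda_jt)>0$ for all $j$.

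Under the hypothesis of (a), $|G|\le e^{-cL}$ on $[0,T/2]$. This is immediate if $T\ge2t_0$. Otherwise it follows from (4), applied to $\phi(x(\cdot))$ near $[0,2t_0]$ with $E=[0,1]$.

*Continuation in time.* Let $S\ge1$ and $T'=\min(T,S)/2$. The map $t\mapsto((t/T')^{2\gamma}-1)^{1/2}$ sends the sector slit along $(0,T']$ onto the right half-plane, and sends the slit to $[-i,i]$. The harmonic measure of the slit at $S$ is therefore $(2/\pi)\arcsin((T'/S)^\gamma)$.

The disc $|t-S|<\zeta S/2$ lies in the slit sector. Harnack's inequality and the maximum principle give
$$\|G\|_{\mathcal D}\le\exp\big(-cL\min\{1,(T/S)^\gamma\}\big),\qquad\mathcal D=\{|t-S|\le\zeta S/4\}.\tag{5}$$

*Isolation of a coefficient.* Write $D=D(L,T)$. Set $d=\lfloor c_1D\rfloor$ and $S=Ad^{n-1}$, where $A\ge1$ and $c_1\le1$ are chosen below. The claim is trivial if $d=0$.

Since $L\ge D^n$ and $LT^\gamma\ge D^q$, the right side of (5) is at most $\exp(-cA^{-\gamma}D^n)$. Given $A$, choose $c_1$ so small that this is at most $e^{-(\Lambda+2)dS}$.

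Fix an integer $K$ with $\frac34\mu K\ge\Lambda+2$. Let $G_I$ be the part of the series indexed by $I=\{0,\dots,Kd\}^n$. On $\mathcal D$ one has $\operatorname{Re}(\lambda_jt)\ge\frac34\mu S$, and $\sum_\alpha|b^\alpha|\le2^n$. Hence
$$\|G_I\|_{\mathcal D}\le(1+2^n)e^{-(\Lambda+2)dS}.$$

Let $|\alpha|\le d$ and $N'=\#I-1\le Cd^n$. Apply the operator $\prod_{\beta\in I\setminus\{\alpha\}}(\partial_t+\lambda\cdot\beta)$ to $G_I$ at $t=S$. For $k\le N'$, Cauchy's estimate bounds the $k$th derivative by $(4N'/(\zeta S))^k\|G_I\|_{\mathcal D}$, and $N'/S\le Cd$. Therefore
$$|c_\alpha b^\alpha|\,e^{-\Lambda dS}\prod_{\beta\in I\setminus\{\alpha\}}|\lambda\cdot(\beta-\alpha)|\le(Cd)^{N'}\|G_I\|_{\mathcal D}.\tag{6}$$

To bound the product, split $I$ into $(Kd+1)^{n-1}$ lines parallel to $e_1$. On each line, the numbers $\lambda\cdot(\beta-\alpha)$ form an arithmetic progression with step $\lambda_1$. Their $i$th smallest modulus is thus at least $(i-1)|\lambda_1|/2$, and the moduli with $i\ge2$ have product at least
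$$(Kd)!\,(|\lambda_1|/2)^{Kd}\ge(cd)^{Kd}.$$
The smallest modulus either belongs to the omitted index or is at least $e^{-Cd}$, by Assumption 2. The product in (6) is consequently at least $d^{N'}e^{-Cd^n}$.

It follows that $|c_\alpha|\le\exp((C_1-2A)d^n)$, with $C_1$ independent of $A$. Taking $A=\max(C_1,1)$ gives $|c_\alpha|\le e^{-d}$ for $|\alpha|\le d$. On the polydisc of radius $1/4$, this yields $|F|\le2^n(e^{-d}+2^{-d})$. Inequality (4) now proves (a).

*Exact samples.* Take a bounded convex complex neighborhood of $[0,T]$ on which $x(\cdot)$ is holomorphic with values in $U$, and map it conformally onto the unit disc. The image of $[0,T]$ has pseudohyperbolic diameter less than one. Division by the Blaschke product of the $M$ zeros gives $|\phi(x(t))|\le e^{-cM}$ on $[0,T]$. Part (b) follows from (a), since $D(L,T)\ge L^{1/q}$. ∎

## V. Lower Bounds for Inverse Reinforcement Learning

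This section constructs agents that show Theorem 1 to be sharp.

### A. Construction of a Hidden Perturbation

Let
$$\vartheta=\arccos\zeta,\qquad p=1+1/\gamma\in(1,2],\qquad\kappa=1/p,$$
so that $\kappa(\pi-\vartheta)=\pi/2$ and $\kappa/(1-\kappa)=\gamma$. If $\vartheta=0$, let $J=\{1\}$. Otherwise let $J=\{1,2\}$, with the poles ordered so that $\arg\lambda_1=\vartheta$ and $\lambda_2=\bar\lambda_1$.

For an integer $K\ge2$, chosen anew in Lemma 2, define
$$\mathcal M=\{1,\dots,K\}^n\ \cup\ \{\lfloor\ell^p\rfloor e_j:\ j\in J,\ \ell=1,2,\dots\}.$$
The union is disjoint, and $\sum_{k\in\mathcal M}1/|k|<\infty$. For an integer $d\ge2$, let $N=d^n$ and $\mathcal B=\{0,\dots,d-1\}^n$. Replace each point of $\mathcal M$ by a box of $N$ multi-indices:
$$\mathcal A=\{dk+\beta:\ k\in\mathcal M,\ \beta\in\mathcal B\},\qquad s_\alpha=\lambda\cdot\alpha/d .$$
The numbers $s_\alpha$ are distinct by Assumption 2, and $\operatorname{Re}s_{dk+\beta}\ge\mu|k|$. Hence
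$$P_\beta(s)=\prod_{k\in\mathcal M}\Big(1-\frac{s}{s_{dk+\beta}}\Big),\qquad P=\prod_{\beta\in\mathcal B}P_\beta$$
are entire functions with simple zeros. Set $w_\alpha=1/P'(s_\alpha)$ for $\alpha\in\mathcal A$.

Finally, let $Z=\{\lambda_j\ell^p:j\in J,\ \ell\ge1\}$ and $\nu=1+2\sum_j|\lambda_j|$. The zero of $P_\beta$ indexed by $\lfloor\ell^p\rfloor e_j$ lies within $\nu$ of $\lambda_j\ell^p$.

**Lemma 2.** *There are $K$, $r_0$ and $c_2>0$, independent of $d$ and $\beta$, such that if $|s|\ge r_0$ and $\operatorname{dist}(s,Z)\ge2\nu$, then $|P_\beta(s)|\ge|s|^3$. If in addition $\operatorname{Re}s\le0$, then $|P_\beta(s)|\ge|s|^3e^{c_2|s|^\kappa}$.*

*Proof.* Let $\psi_j(y)=\log|1-s/(\lambda_jy^p)|$ and $H(s)=\sum_{j\in J}\int_0^\infty\psi_j(y)\,dy$. The classical formula [13]
$$\int_0^\infty\log|1-re^{i\theta}y^{-p}|\,dy=\frac{\pi r^\kappa\cos\kappa(\theta-\pi)}{\sin\pi\kappa},\qquad0\le\theta\le2\pi,$$
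together with $\kappa(\pi-\vartheta)=\pi/2$, gives
$$H(re^{i\theta})=\begin{cases}0,&|\theta|\le\vartheta,\\ c_0r^\kappa\cos\kappa(\theta-\pi),&\vartheta\le\theta\le2\pi-\vartheta,\end{cases}$$
where $c_0=\#J\,\pi\cos(\kappa\vartheta)/(|\lambda_1|^\kappa\sin\pi\kappa)>0$. Thus $H\ge0$ everywhere, and $H(s)\ge c_2|s|^\kappa$ for $\operatorname{Re}s\le0$.

Let $|s|$ be large with $\operatorname{dist}(s,Z)\ge2\nu$. The function $\tilde\psi_j=\max(\psi_j,-\log(2|s|))$ agrees with $\psi_j$ at the positive integers. It has at most two monotone pieces, because $|1-s\tau/\lambda_j|$ is convex in $\tau$. Its variation on $[1,\infty)$ is therefore $O(\log|s|)$. Also $\int_0^1\psi_j\le C\log|s|$. Comparing sums with integrals gives
$$\sum_{v\in Z}\log|1-s/v|\ge H(s)-C\log|s|.$$

Moving $v$ by at most $\nu$ decreases its term by at most $2\nu/|v-s|+\nu/|v|$. The points of $Z$ on each ray are uniformly separated, and $\sum_v1/|v|<\infty$, so the total decrease is $O(\log|s|)$.

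The factors of $P_\beta$ indexed outside the cube $\{1,\dots,K\}^n$ thus have product at least $|s|^{-C_2}e^{H(s)}$ in modulus, with $C_2$ independent of $K$. The cube contributes at least $c_K|s|^{K^n}$ for large $|s|$. Choose $K^n\ge C_2+4$, and then choose $r_0$ large. ∎

The next lemma shows that the largest coefficient has low degree.

**Lemma 3.** *The supremum $W=\sup_{\alpha\in\mathcal A}|w_\alpha|$ is attained at an index with $|\alpha|\le Cd$, and $W\ge e^{-CN}$.*

*Proof.* Collect the small divisors in
$$\Delta=\prod_{k\in\{1-d,\dots,d-1\}^n\setminus\{0\}}\min\{1,|\lambda\cdot k|/d\}\in(0,1].$$
Let $\alpha_*=(2d,\dots,2d)$. For each $k$ in this product, $\alpha_*+k$ belongs to $\mathcal A$, and its factor in $|P'(s_{\alpha_*})|$ is at most $C\min\{1,|\lambda\cdot k|/d\}$. The differentiated factor is bounded. Every remaining factor is at most $1+C/|s_\alpha|$, and $\sum_\alpha1/|s_\alpha|\le CN$. Hence
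$$|P'(s_{\alpha_*})|\le e^{C_3N}\Delta,\tag{7}$$
which gives the lower bound on $W$.

Now let $\alpha=dk+\beta$ with $k=\lfloor\ell^p\rfloor e_j$, and put $v=\lambda_j\ell^p$. Suppose that $\ell$ exceeds a sufficiently large constant. All other points of $Z$ are then farther than $4\nu$ from $v$.

For each $\beta'\in\mathcal B$, remove from $P_{\beta'}$ the factor indexed by $k$. The remaining product has no zero in $|s-v|\le2\nu$. On the boundary circle, Lemma 2 applies and the removed factor has modulus at most one. By the minimum modulus principle, the remaining product has modulus at least $(|v|-2\nu)^3$ at $s_\alpha$.

The $N$ removed factors contribute to $|P'(s_\alpha)|$ the quantity
$$\frac{\prod_{\beta'\ne\beta}\big(|\lambda\cdot(\beta-\beta')|/d\big)}{\prod_{\beta'}|s_{dk+\beta'}|}\ge\frac{\Delta}{(|v|+\nu)^N}.$$
Therefore $|P'(s_\alpha)|\ge|v|^N\Delta$. The same factor $\Delta$ appears in (7), so $|w_\alpha|<|w_{\alpha_*}|$ once $|v|>e^{C_3}$. Only a fixed finite set of boxes remains, and their indices satisfy $|\alpha|\le Cd$. ∎

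**Lemma 4.** *For all $L,T\ge1$, there is a holomorphic $\phi$ on $U$, with $\|\phi\|_U\le1$ and $\phi=O(|x|^2)$, such that*
$$|\phi(x(t))|\le e^{-L}\quad(0\le t\le T),\qquad\|\phi\|_E\ge e^{-C_ED(L,T)}$$
*for every real ball $E\subset X$. The constant $C_E$ is independent of $L$ and $T$.*

*Proof.* Let $t>0$ and $\sigma\ge\max(r_0,2\nu)$. Integrate $e^{-dst}/P(s)$ around the region $\{\operatorname{Re}s>-\sigma,\ |s|<r\}$. Let $r\to\infty$ through radii midway between consecutive moduli of points of $Z$. By Lemma 2, the integral over the arc tends to zero. On the vertical line, $|P(s)|\ge|s|^3e^{c_2N\sigma^\kappa}$. The residue theorem yields
$$\Big|\sum_{\alpha\in\mathcal A}w_\alpha e^{-(\lambda\cdot\alpha)t}\Big|\le\exp(d\sigma t-c_2N\sigma^\kappa).\tag{8}$$

Write $D=D(L,T)$ and $T_*=\min(T,L^{1-1/n})$. Then $D^q=LT_*^\gamma$ and $1\le T_*\le D^{n-1}$. Set $d=\lceil AD\rceil$ for a large constant $A$. Fix $\tau\ge1$ so that
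$$z_j(x)=e^{-\lambda_j\tau}\,\Psi_j(x)/\Psi_j(x_0)$$
satisfies $\|z_j\|_U\le1/2$ for every $j$, and define
$$\phi(x)=\frac1{2^nW}\sum_{\alpha\in\mathcal A}w_\alpha z(x)^\alpha .$$
Then $\|\phi\|_U\le1$, and $\phi$ vanishes at zero to order at least $d$.

The functions $z_j$ are local coordinates at zero. By Lemma 3, $\phi$ has in these coordinates a Taylor coefficient of modulus $2^{-n}$ and degree at most $Cd$. Cauchy's estimate gives $\|\phi\|_{\mathcal K}\ge e^{-Cd}$ on a fixed compact neighborhood $\mathcal K$ of zero. The lower bound on $E$ follows from (4).

Along the demonstration, $z_j(x(t))=e^{-\lambda_j(t+\tau)}$. For $t\le T_*$, apply (8) at time $t+\tau\le2\tau T_*$, with $\sigma$ defined by
$$\sigma^{1-\kappa}=\frac{c_2d^{n-1}}{4\tau T_*}\ge\frac{c_2A^{n-1}}{4\tau}.$$
For large $A$ this value is admissible, and
$$|\phi(x(t))|\le\exp\big(CN-\tfrac12c_2N\sigma^\kappa\big)\le\exp(-c\,d^q/T_*^\gamma)\le e^{-L}.$$

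If $T>T_*$, then $DT_*=L$. Since $|\alpha|\ge d$ on $\mathcal A$, every $t\ge T_*$ then satisfies $|\phi(x(t))|\le e^{-\mu dt}\le e^{-\mu AL}\le e^{-L}$. ∎

### B. Analysis for Records of Finite Precision

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $\varepsilon_0>0$ such that for all $0<\varepsilon\le\varepsilon_0$ and $T\ge1$, with $D=D(\log(1/\varepsilon),T)$,*
$$e^{-CD}\le\omega_u(\varepsilon,T)\le e^{-cD},\qquad\omega_Q(\varepsilon,T)\ge e^{-CD}.$$
*If the inputs are bracket generating, then also $\omega_Q(\varepsilon,T)\le e^{-cD}$.*

*Proof.* By Lemma 1, it suffices to treat $\omega_u$. Let $L=\log(1/\varepsilon)$. Since $D\ge L^{1/q}$, constant prefactors can be absorbed when $\varepsilon$ is small.

Condition (3) implies $|u_h(x(t))-u(t)|\le C\varepsilon$. The restrictions of the controllers $u_h$ to $X$ have uniformly bounded holomorphic extensions to the neighborhood of radius $\rho/2$. Theorem 1(a), applied on that neighborhood, gives the upper bound.

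For the lower bound, take $\phi$ from Lemma 4 with $2L$ in place of $L$. Choose an index $i$ and a real ball $E\subset X$ on which $|g^Te_i|\ge c$. For a small fixed $\eta'>0$, both
$$h_0=\eta'\phi\phi^\sharp,\qquad h_1=x_ih_0\tag{9}$$
belong to $\mathcal F$. At real points,
$$g^T\nabla h_1-x_i\,g^T\nabla h_0=\eta'|\phi|^2g^Te_i .$$
By (2), one of them, denoted by $h$, satisfies $\|u_h-u^*\|_X\ge e^{-CD}$.

It remains to verify (3). On $[0,T]$, $|\nabla h(x(t))|\le C\varepsilon^2$. Since $h=O(|x|^4)$, one has $a_h'(0)=a'(0)$. The fields $a_h$ are uniformly bounded in $C^2$ on compact sets, and both trajectories decay exponentially. Hence $y=x_h-x$ satisfies
$$\dot y=a'(0)y+O(e^{-ct}|y|)+O(\varepsilon^2),\qquad y(0)=0.$$
Because $a'(0)$ is Hurwitz, variation of constants gives
$$|y(t)|\le C\varepsilon^2+C\int_0^te^{-cs}|y(s)|\,ds.$$
Grönwall's inequality yields $|y|\le C\varepsilon^2$ on $[0,T]$, uniformly in $T$. The controls then differ by at most $C\varepsilon^2$, and (3) follows. ∎

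In particular, a window attains the same order of $\log(1/\omega_u)$ as an arbitrarily long one exactly when its length is at least of order $\log^{1-1/n}(1/\varepsilon)$.

### C. Analysis for Exact History Stacks

The plant is in *chain form* if $m=1$, $\dot x_j=x_{j+1}$ for $j<n$, and $\dot x_n=f_n(x)+u$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $T\ge1$. For all sufficiently large $M$ and any distinct $t_1,\dots,t_M\in[0,T]$, there is $h\in\mathcal F$ such that $u_h(x(t_i))=u(t_i)$ for every $i$ and*
$$\min\big\{\|u_h-u^*\|_X,\ \|Q_h-Q^*\|_X\big\}\ge e^{-CM^{1/q}}.$$
*If the plant is in chain form, $h$ can be chosen so that also $x_h(t_i)=x(t_i)$ for every $i$.*

*Proof.* By Lemma 1, only the controller gap needs to be established. Let $\xi=\Psi_1\Psi_1^\sharp$, so that $\xi(x(t))=\xi(x_0)e^{-2t\operatorname{Re}\lambda_1}$ with $\xi(x_0)>0$.

Choose a thin, convex, conjugation-symmetric neighborhood $\Omega$ of $[0,T]$ with two properties. Near $\overline\Omega$, the trajectory $x(\cdot)$ is holomorphic with values in a compact subset of $U$, and $\xi(x(\cdot))$ is injective.

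Given $k$ nodes in $[0,T]$, counted with multiplicity, and a bounded holomorphic $G$ on $\Omega$, let $\mathcal IG$ be the unique polynomial $r(\xi)=\sum_{j=1}^kr_j\xi^j$ for which $G(t)-r(\xi(x(t)))$ vanishes at the nodes. Apply Newton's interpolation formula to $G/\xi$ in the variable $\xi$, and express the divided differences as Cauchy integrals over a fixed contour. This gives
$$\|\mathcal IG\|_1:=\sum_j|r_j|\le e^{Ck}\|G\|_\Omega,\tag{10}$$
regardless of how the nodes cluster.

Take $\phi$ from Lemma 4 with $L=AM$, where $A$ is a large constant. By (4), both $\phi(x(t))$ and $\phi^\sharp(x(t))$ are bounded on $\Omega$ by $\delta=e^{-cAM}$. In every factor $e^{CM}$ below, $C$ is independent of $A$.

*General plants.* Use the nodes $t_i$ and set $r=\mathcal I[\phi(x(\cdot))]$. By (10), $\|r\circ\xi\|_U\le e^{CM}\delta\le e^{-M}$. The function $(\phi-r\circ\xi)/2$ vanishes at every $x(t_i)$. On a fixed ball $E$, its supremum is still at least $\exp(-O(M^{1/q}))$, because $q>1$. Using it in place of $\phi$ in (9) gives $\nabla h(x(t_i))=0$ and proves the first claim.

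*Chain form.* Use the nodes $\{0,t_1,\dots,t_M\}$, each with multiplicity $n+1$, so that $k\le CM$. Let $\mathcal L$ denote differentiation along $a$. For a real polynomial $r$ of the above form with $\|r\|_1\le\delta$, define
$$Y_r=\big(\mathcal L^{j}(r\circ\xi)\big)_{j=0}^{n-1},\qquad v_r=\eta'\phi\phi^\sharp+\mathcal L^n(r\circ\xi)-\nabla a_n^TY_r ,$$
where $a_n$ is the last component of $a$. Since $\mathcal L\xi=-2(\operatorname{Re}\lambda_1)\xi$, both $Y_r$ and $v_r-\eta'\phi\phi^\sharp$ are bounded on $U$ by $e^{CM}\delta$.

Consider the system $\dot x=a(x)+e_nv_r(x)$ and the curve $\hat x(t)=x(t)+Y_r(x(t))$. This curve satisfies the first $n-1$ equations exactly. In the last equation, the terms linear in $r$ cancel by the definition of $v_r$. Moreover, $|\phi\phi^\sharp|\le C(\delta+|Y_r|)^2$ at $\hat x(t)$. The residual on $\Omega$ is therefore at most $e^{CM}\delta^2$.

Let $x^r$ be the exact solution with $x^r(0)=\hat x(0)$. Grönwall's inequality along segments from zero shows that it exists on $\Omega$ and that $\|x^r-\hat x\|_\Omega\le e^{CM}\delta^2$. Because $\mathcal I[\hat x_1-x_1]=r$, the continuous map
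$$\Phi(r)=r-\mathcal I[x_1^r-x_1]=-\mathcal I[x_1^r-\hat x_1]$$
satisfies $\|\Phi(r)\|_1\le e^{CM}\delta^2\le\delta$ for large $A$. It also preserves real coefficients. Brouwer's theorem gives a fixed point.

At the fixed point, $x_1^r-x_1$ and its first $n$ derivatives vanish at every node. The states therefore agree at $0,t_1,\dots,t_M$, and so do the controls $x_1^{(n)}-f_n(x)$.

Finally, define
$$h(x)=-2R\int_0^{x_n}v_r(x_1,\dots,x_{n-1},s)\,ds .$$
The segment of integration stays in $U$, and $v_r(0)=0$. Hence $h\in\mathcal F$ for small $\eta'$ and large $M$. By (2), $u_h-u^*=v_r$ on $X$. The solution $x^r$ stays in $X$ on $[0,T]$, so it equals $x_h$ there. The controller gap is
$$\|v_r\|_X\ge\eta'\|\phi\|_X^2-e^{-M}\ge\exp(-O(M^{1/q})).\qquad∎$$

**Remark.** For general plants, Theorem 3 limits learners that treat the stack as a set of optimal state-action pairs. In chain form, it limits every learner that sees only the $M$ time-stamped samples. This includes learners that choose each sampling time from earlier samples, since the theorem can be applied to the times chosen for the nominal agent. Artificial queries are computed from the same samples, so no choice of features, gains or purging rule avoids the bound.

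## VI. Example

The error dynamics and cost simulated in [4] are
$$\dot x_1=x_2,\qquad\dot x_2=-0.5x_1-0.5x_2+u,\qquad Q^*=x_1^2+x_2^2,\qquad R=10.$$
The optimal closed loop has characteristic polynomial $s^2+b_1s+b_0$, with $b_0=\sqrt{0.35}$ and $b_1^2=2b_0-0.65$. Its poles are nonreal, so both assumptions hold for every $x_0\ne0$. The plant is in chain form, and
$$\zeta\approx0.475,\qquad\gamma\approx3.18,\qquad q\approx5.18.$$
The simulation in [4] uses the knowledge that the cost is quadratic. The comparison below concerns a learner that knows only an analytic bound.

### A. Learning from the Demonstration

By Theorems 1(b) and 3, certifying controller accuracy $\delta$ on $X$ takes $\Theta(\log^{q}(1/\delta))$ exact samples from a fixed window, however the samples are placed.

For comparison, two-state agents satisfying the assumptions have $q=3$ for real poles, $q=4$ at $\zeta=1/\sqrt2$, and $q\approx17.7$ at $\zeta=0.1$. A more oscillatory demonstration thus has a worse asymptotic rate.

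### B. Learning by Querying the Demonstrator

Let $U$ contain the closed polydisc of radius $5\rho_0$ about zero. Query the demonstrator on a product grid of $k^n$ points in $[-\rho_0,\rho_0]^n$, and let $\hat u$ be a bounded holomorphic fit to the answers. Hermite's remainder formula in each variable gives $|\hat u-u^*|\le C2^{-k}$ on this cube. By (4), the error on $X$ is at most $Ce^{-ck}$.

Hence $O(\log^n(1/\delta))$ queries suffice. In the example, giving up access to the demonstrator raises the data requirement from $O(\log^2(1/\delta))$ to $\Theta(\log^q(1/\delta))$ with $q\approx5.18$.

## VII. Conclusion

Under Assumptions 1 and 2, the off-trajectory controller accuracy available from a fixed window is governed by the exponent $n+(n-1)\pi/(2\arcsin\zeta)$. No estimator improves this exponent for records of finite precision, or for exact samples of plants in chain form. Fitting a controller and querying it, as proposed in [4], attains the exponent if the fit matches the record and obeys a fixed analytic bound.

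The constants in the exponentials are not determined here. Resonant spectra, and exact time-stamped samples for plants outside chain form, are left for future work.
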